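# A Limit Law for the Likelihood Ratio Order Estimator at Typical Covariate Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent copies of a pair $(X,Y)$ which has a positive $C^2$ density $h$ on a compact rectangle, with $\partial_x\partial_y\log h>0$. Let $G_x$ be the conditional distribution function of $Y$ given $X=x$, and let $\hat G_x$ be the empirical likelihood estimator of Mösching and Dümbgen under likelihood ratio order. We show that the law of the process $n^{1/3}(G_x-\hat G_x)$ converges, in measure with respect to $x$, to a nondegenerate limit. The limit is characterized by a stationary problem driven by a Kiefer process, which has exactly one solution under a growth condition. Exact first-order asymptotics follow for the absolute error and the excess continuous ranked probability score, averaged over interior covariate values. Compared with the Chernoff limit obtained under the usual stochastic order, the new limit has strictly lighter tails at every quantile level. Its mean square is of smaller order for extreme quantile levels and for probabilities of short interior intervals.

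## 1 Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ of real random variables. Let $P$ be the law of $X$, and let $Q_x$ be the conditional law of $Y$ given $X=x$, with distribution function $G_x$. If $Q_x$ is isotonic in $x$ for the usual stochastic order, one can estimate $G_x(y)$ by a separate monotone regression for each $y$. This is isotonic distributional regression, denoted by $\check G_x$; see Mösching and Dümbgen (2020) and Henzi, Ziegel and Gneiting (2021). For the stronger likelihood ratio order, Mösching and Dümbgen (2024) introduced an empirical likelihood estimator $\hat G_x$ and an algorithm to compute it. In their simulations it was smoother than $\check G_x$ and, away from the boundary, more accurate. They did not analyze its sampling error.

Distribution theory under likelihood ratio order has been developed for finitely many populations. Dykstra, Kochar and Robertson (1995) treated two samples, and Dardanoni and Forcina (1998) treated several samples with a common finite support. Westling, Downes and Small (2023) derived limit laws for two distributions which need not be discrete. With a continuous covariate, the constraint says that the joint law is totally positive of order two (TP2). Hütter, Mao, Rigollet and Robeva (2020a,b) obtained risk bounds, sharp up to logarithmic factors, for Monge matrices and for gridded estimators of TP2 densities. Fang, Guntuboyina and Sen (2021) obtained such bounds for entirely monotone regression. Dümbgen and Mösching (2023) described a consistent minimum distance estimator of a TP2 law. None of these results gives a limit law for $\hat G_x$. Limit laws in monotone regression, from Brunk (1970) to the multivariate block estimators of Han and Zhang (2020), rest on explicit min-max formulae. No such formula is known here.

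The present paper derives the limit law under the following assumption.

**(A)** *The pair $(X,Y)$ has a density $h$ on a compact rectangle $\mathfrak X\times\mathfrak Y$. On this rectangle, $h$ is positive and twice continuously differentiable, and $\partial_x\partial_y\log h>0$.*

The error is of exact order $n^{-1/3}$, without a logarithmic factor. Its limit is not a rescaled Chernoff law, because infinitely many scales of the response interact. Our convergence statement holds in measure with respect to $x$. Thus it describes the forecast for a new random covariate and the scores averaged over covariates. It does not assert convergence at one prescribed $x$.

Section 2 recalls the estimator and introduces the limiting problem. Section 3 contains the limit theorem, and Section 4 compares the two order constraints. All proofs are in the appendix.

## 2 The estimator and a limiting problem

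### 2.1 The estimator

Almost surely there are no ties. Let $x_1<\dots<x_n$ and $y_1<\dots<y_n$ be the ordered covariates and responses. Put $w_{jk}:=1/n$ if $(x_j,y_k)$ is an observation, and $w_{jk}:=0$ otherwise. The matrix $\hat h$ maximizes $\sum_{j,k}(w_{jk}\log p_{jk}-p_{jk})$ over all nonnegative matrices $p$ such that
$$p_{jk'}\,p_{j'k}\le p_{jk}\,p_{j'k'}\qquad\text{for } j<j',\ k<k'. \tag{2.1}$$
Let $\mathcal P$ be the set of $(j,k)$ such that both $\{j'\le j,\,k'\ge k\}$ and $\{j'\ge j,\,k'\le k\}$ contain an observation. We use three facts from Mösching and Dümbgen (2024, Section 2, Lemma 3.1 and Theorem 3.2):

- The maximizer is unique, and its support is $\mathcal P$.
- All its row and column sums equal $1/n$.
- For a matrix with support $\mathcal P$, it suffices to check (2.1) for adjacent rows and columns.

Now $\hat Q_{x_j}:=\sum_k n\hat h_{jk}\delta_{y_k}$. Between design points $\hat Q_x$ is interpolated linearly, and beyond them it is constant. Its distribution function $\hat G_x$ is antitonic in $x$.

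### 2.2 A stationary problem

Let $\mathbb C_0$ be the space of continuous functions on $[0,1]$ vanishing at $0$ and $1$, and let $\|\cdot\|$ be the supremum norm. Put $\Gamma(u,u'):=\min(u,u')-uu'$. For a continuous function $\kappa:[0,1]\to(0,\infty)$ define
$$a(u):=\int_0^1\Gamma(u,u')\kappa(u')\,du',$$
so that $a\in\mathbb C_0$ and $-a''=\kappa$. Let $W$ be a two-sided Kiefer process. That means, $W$ is a continuous centered Gaussian process on $\mathbb R\times[0,1]$ with $W(0,\cdot)=0$ and independent increments in $t$, and $W(t,\cdot)-W(s,\cdot)$ has covariance $|t-s|\Gamma$. We write $W(t)$ for $W(t,\cdot)$, and similarly for other processes. The roughness of a function $v$ at scale $2^{-k}$ is measured by
$$\mathcal O_k(v):=2^k\sum_{i=0}^{2^k-1}\ \sup_{0\le r\le 2^{-k}}\bigl(v(i2^{-k}+r)-v(i2^{-k})\bigr)^2 .$$

**Definition 2.1.** A right-continuous $\mathbb C_0$-valued process $(V(t))_{t\in\mathbb R}$, defined on the same space as $W$, is a *$\kappa$-solution* if the processes
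$$S(t):=V(t)+ta,\qquad D(t):=W(t)-\int_0^tV(r)\,dr$$
have the following properties, the first two almost surely.

**(S1)** For $s<t$, the function $S(t)-S(s)$ is concave. Hence $\mu:=-\partial_t\partial_u^2S$ is a measure on $\mathbb R\times(0,1)$.

**(S2)** If $(t,u)$ is in the support of $\mu$, then $t$ minimizes $D(\cdot,u)$ over $\mathbb R$.

**(S3)** The law of $\bigl(V(r+\cdot),\,W(r+\cdot)-W(r)\bigr)$ does not depend on $r$. Moreover, $\mathbb E\,\mathcal O_k(V(0))\le Ck$ for some $C$ and all $k\ge1$.

Condition (S1) is the linearized likelihood ratio order, and (S2) replaces complementary slackness. Note that (S2) refers only to increments of $D$ in $t$.

**Theorem 2.2.** *Let $\kappa$ be continuous and positive on $[0,1]$.*

**(a)** *A $\kappa$-solution exists. Every $\kappa$-solution is almost surely the same measurable function $V_\kappa$ of $W$.*

**(b)** *The law of $V_\kappa(0)$ is symmetric, and $V_{\lambda\kappa}(0)$ has the law of $\lambda^{1/3}V_\kappa(0)$ for $\lambda>0$.*

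**(c)** *For $p\ge1$ and distinct $u,u'\in[0,1]$,*
$$\bigl(\mathbb E|V_\kappa(0,u)-V_\kappa(0,u')|^p\bigr)^{1/p}\le C_{p,\kappa}\,|u-u'|\log\frac2{|u-u'|}.$$

**(d)** *For $0<u<1$, the variable $V_\kappa(0,u)$ is not almost surely zero.*

## 3 Limit distribution

### 3.1 Main result

Define
$$\kappa_x(u):=\frac{\partial_x\partial_y\log h}{h}\bigl(x,G_x^{-1}(u)\bigr).$$
If $f$ is the density of $X$, differentiating twice shows that the corresponding function $a=a_x$ satisfies $a_x(G_x(y))=-\partial_xG_x(y)/f(x)$. Put
$$Z_{n,x}:=n^{1/3}(G_x-\hat G_x),\qquad Z_x:=V_{\kappa_x}\bigl(0,G_x(\cdot)\bigr).$$
These are random elements of the space $\mathbb D$ of càdlàg functions on $\mathfrak Y$, equipped with the supremum norm. Functionals on $\mathbb D$ are assumed measurable for the $\sigma$-field generated by the evaluations.

**Theorem 3.1.** *Suppose that (A) holds.*

**(a)** *For every bounded continuous $\varphi:\mathbb D\to\mathbb R$,*
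$$\int\bigl|\mathbb E\varphi(Z_{n,x})-\mathbb E\varphi(Z_x)\bigr|\,P(dx)\to0 .$$

**(b)** *Let $\mathfrak X_o$ be a compact interval in the interior of $\mathfrak X$, and let $\varphi:\mathfrak X_o\times\mathbb D\to\mathbb R$ be continuous with $|\varphi(x,z)|\le C(1+\|z\|^2)$. Then, in probability,*
$$\int_{\mathfrak X_o}\varphi(x,Z_{n,x})\,P(dx)\to\int_{\mathfrak X_o}\mathbb E\varphi(x,Z_x)\,P(dx).$$

By part (a), the forecast error $Z_{n,X}$ at a new covariate $X\sim P$ converges in distribution. Part (b) applies to the two criteria in the simulation study of Mösching and Dümbgen (2024). The first is $\int|\hat G_x-G_x|\,dQ_x$. The second is the expected continuous ranked probability score, which exceeds that of the ideal forecast by $\int(\hat G_x-G_x)^2\,dy$.

**Corollary 3.2.** *Under (A), for a nondegenerate compact interval $\mathfrak X_o$ in the interior of $\mathfrak X$,*
$$n^{1/3}\int_{\mathfrak X_o}\int|\hat G_x-G_x|\,dQ_x\,P(dx)\to\int_{\mathfrak X_o}\int_0^1\mathbb E|V_{\kappa_x}(0,u)|\,du\,P(dx),$$
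$$n^{2/3}\int_{\mathfrak X_o}\int(\hat G_x-G_x)^2\,dy\,P(dx)\to\int_{\mathfrak X_o}\int_{\mathfrak Y}\mathbb EZ_x(y)^2\,dy\,P(dx)$$
*in probability. Both limits are positive and finite.*

For instance, the Frank copula with parameter $\vartheta>0$ satisfies $\partial_x\partial_y\log h=2\vartheta h$. On the quantile scale, the limit is then $(2\vartheta)^{1/3}V_1(0)$, whatever the value of $x$. The Gamma model of Mösching and Dümbgen (2024) satisfies (A) if $X$ is uniform on $[1,4]$ and $Y$ is truncated to a compact subinterval of $(0,\infty)$. The untruncated model is not covered.

### 3.2 Outline of the argument

As in Groeneboom, Jongbloed and Wellner (2001) for convex regression, we prove tightness, pass to the limit in the optimality conditions, and show that the limiting conditions have only one solution.

The new ingredient is an inequality between scales. Group the responses into $2^k$ classes. Whenever the fitted odds of two adjacent classes change with $x$, a complementary slackness condition holds somewhere within these classes. We integrate this condition over all levels of the odds, in the spirit of the switching relation for monotone estimators. This bounds the squared error accumulated on scales $1,\dots,k$ by noise terms plus a product in which one factor involves scale $k$ alone. Comparing the estimator with the truth in this way removes all logarithms from a preliminary bound. Comparing two $\kappa$-solutions shows that they coincide, because $\sum_k1/k$ diverges.

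## 4 Comparison with the usual stochastic order

Fix $\kappa$, and let $\check V(u)$ be the right derivative at $0$ of the greatest convex minorant of $t\mapsto W(t,u)+a(u)t^2/2$. Under (A), for interior $x$ and $y$, the variable $n^{1/3}(G_x-\check G_x)(y)$ converges in distribution to $\check V(G_x(y))$ with $\kappa=\kappa_x$ (Brunk, 1970; Wright, 1981). The same argument gives joint convergence for finitely many $y$. Moreover, $\check V(u)$ has the law of $s(u)\mathbb Z$, where
$$s(u):=\bigl(4a(u)u(1-u)\bigr)^{1/3}$$
and $\mathbb Z$ has Chernoff's distribution. By Groeneboom (1989), $\log\mathbb P(|\mathbb Z|>z)\sim-\frac23z^3$ as $z\to\infty$.

**Theorem 4.1.** *Let $\kappa$ be continuous and positive on $[0,1]$, and let $\varrho:=\min\kappa/\max\kappa$.*

**(a)** *For all $u\in(0,1)$ and $z>0$,*
$$\mathbb P\bigl(|V_\kappa(0,u)|>s(u)z\bigr)\le2\exp\Bigl(-\frac23\Bigl(1+\frac{\varrho^2}{20}\Bigr)z^3\Bigr).$$
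*Hence the ratio of this probability to $\mathbb P(|\check V(u)|>s(u)z)$ tends to $0$ as $z\to\infty$, uniformly in $u$.*

**(b)** *For $u\in(0,1)$ and $\bar u:=\min(u,1-u)$,*
$$\frac{\mathbb EV_\kappa(0,u)^2}{\mathbb E\check V(u)^2}\le C_\kappa\,\bar u^{2/3}\log^2(1/\bar u).$$

**(c)** *For $0<\epsilon\le u<u'\le1-\epsilon$,*
$$\frac{\mathbb E\bigl(V_\kappa(0,u')-V_\kappa(0,u)\bigr)^2}{\mathbb E\bigl(\check V(u')-\check V(u)\bigr)^2}\le C_{\kappa,\epsilon}\,(u'-u)\log^2\frac2{u'-u}.$$

So under (A) the stronger constraint changes the limit law but not the rate. Parts (b) and (c) show that the gain in efficiency is unbounded for extreme events and for short intervals. Part (c) also quantifies the smoothness seen in the simulations.

Two questions remain open. We do not know whether $\mathbb EV_\kappa(0,u)^2<\mathbb E\check V(u)^2$ for every $u$. Nor do we know whether Theorem 3.1(a) holds at every fixed interior $x$.

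## Appendix A: Proofs and technical details

The letters $c,C$ denote positive constants which may change from line to line. Unless indicated otherwise, they depend only on $\kappa$ or $h$.

### A.1 Dyadic energies and passage to the limit

For a level $k\ge1$ write $b:=2^{-k}$ and $z_i:=ib$. For a bounded function $v$ on $[0,1]$ with $v(0)=v(1)=0$, let
$$\vartheta_{k,i}(v):=\frac{v(z_{i-1})-v(z_i)}b\qquad(1\le i\le2^k).$$
For $1\le i<2^k$ let
$$\beta_{k,i}:=\vartheta_{k,i+1}-\vartheta_{k,i},\qquad\omega_{k,i}(v):=\sup_{|z-z_i|\le b}|v(z)-v(z_i)| .$$
Finally, $\mathcal E_k:=b\sum_i\vartheta_{k,i}^2$ and $\mathcal B_k:=b\sum_i\beta_{k,i}^2$, with $\mathcal E_0=\mathcal B_0=0$. If $\Lambda_{k,i}(z):=(1-|z-z_i|/b)^+$, then $\beta_{k,i}(v)=\int\Lambda_{k,i}\,d(-v')$ for concave $v\in\mathbb C_0$.

**Lemma A.1.**

**(a)** *$\sum_iv(z_i)\beta_{k,i}(v)=\mathcal E_k(v)$. Moreover, $0\le\mathcal E_k-\mathcal E_{k-1}\le\mathcal B_k$ and $\sum_{l\le k}\mathcal B_l\le32\,\mathcal E_k$.*

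**(b)** *$\mathcal E_k\le\mathcal O_k\le\frac34\mathcal O_{k+1}+\frac32\mathcal E_{k+1}$. Moreover, $\sum_i\omega_{k,i}^2\le8b\,\mathcal O_k$ and $\|v\|^2\le\mathcal O_1(v)$.*

**(c)** *On $\mathbb C_0$, $\mathcal O_k\le3\sum_{l>k}(3/4)^{l-k}\mathcal E_l$.*

**Proof.** The first identity is summation by parts. Direct computation gives
$$\mathcal E_k-\mathcal E_{k-1}=\frac b2\sum_{i\text{ odd}}\beta_{k,i}^2,\qquad\beta_{k,2i}=\beta_{k-1,i}-\frac{\beta_{k,2i-1}+\beta_{k,2i+1}}2 .$$
With $(p+q)^2\le\frac32p^2+3q^2$ we get $\mathcal B_k\le\frac34\mathcal B_{k-1}+8(\mathcal E_k-\mathcal E_{k-1})$. Summing proves (a).

The supremum over one interval in $\mathcal O_k$, before squaring, is at most the larger of the suprema over its two halves plus the absolute increment over its left half. The same elementary inequality gives the recursion in (b). The other claims in (b) are immediate. For (c), iterate the recursion for the linear interpolant of $v$ at level $K$, which satisfies $\mathcal O_K=\mathcal E_K$, and let $K\to\infty$. ∎

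Part (b) yields a tightness criterion for random processes $V_n$ and $U_n(t):=\int_0^tV_n$.

**(T)** If for each $r$ the numbers $\limsup_n\mathbb E\int_{-r}^r\mathcal O_k(V_n(t))\,dt$ are finite and of order $o(2^k)$, then $(U_n)$ is asymptotically equicontinuous on compact subsets of $\mathbb R\times[0,1]$.

Indeed, $\mathcal O_1$ controls increments in $t$ via the Cauchy–Schwarz inequality, and $(b\,\mathcal O_k)^{1/2}$ controls increments over distance $b$ in the second variable.

The next lemma is deterministic. We apply it through almost sure representations of weakly convergent sequences (van der Vaart and Wellner, 1996, Section 1.10).

**Lemma A.2.** *Let $G$ be an increasing homeomorphism of $[0,1]$. Let $S_n,V_n,W_n$ be functions of $y\in[0,1]$ and of $t$ in intervals exhausting $\mathbb R$, all vanishing at $y=0,1$, with $S_n$ isotonic in $t$. Put $U_n(t):=\int_0^tV_n$. Suppose that, locally uniformly,*
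$$(S_n-V_n,\ U_n,\ W_n)(t,y)\to\bigl(ta(G(y)),\ U(t,G(y)),\ W(t,G(y))\bigr)$$
*with continuous $U,W$. Suppose further that for all $k,i$ and $s<t$ there are numbers $\Delta_n\ge0$ with the following properties for large $n$.*

*(i) With $v_n:=S_n(t)-S_n(s)$,*
$$\Delta_n=\frac{v_n(z_i)-v_n(z_{i-1})}{G(z_i)-G(z_{i-1})}-\frac{v_n(z_{i+1})-v_n(z_i)}{G(z_{i+1})-G(z_i)}+o(1).$$

*(ii) If $\Delta_n>0$, there is a point $(t^*,y^*)\in[s,t]\times[z_{i-1},z_{i+1}]$ such that $t^*$ minimizes $(W_n-U_n)(\cdot,y^*)$.*

*Then the right derivative $V$ of $U$ in $t$ is a càdlàg path in $\mathbb C_0$ and satisfies (S1) and (S2). If $V$ is continuous at $t$ and $t_n\to t$, then $S_n(t_n)\to S(t)\circ G$ uniformly.*

**Proof.** The function $U+at^2/2$ is a limit of functions convex in $t$. Let $S$ be its right derivative. For $t$ outside a countable set $\mathcal N$, we have $S_n(t,y)\to S(t,G(y))$ at all dyadic $y$. By (i), for $s<t$ outside $\mathcal N$, the function $S(t)-S(s)$ is concave on a fixed dense subset of $[0,1]$.

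The average $\bar S_I$ of $S$ over a bounded time interval $I$ belongs to $\mathbb C_0$. Therefore $\bar S_{I'}-\bar S_I$ is concave on $[0,1]$ whenever $I$ lies to the left of $I'$. Shrinking the intervals gives (S1). It also shows that $S(t\pm)-\bar S_{[t-1,t]}$ is concave and lies between $0$ and $\bar S_{[t,t+1]}-\bar S_{[t-1,t]}$. Thus $S(t\pm)\in\mathbb C_0$, and by Dini's theorem the one-sided limits are uniform. The last assertion follows by enclosing $S_n(t_n)$ between the averages of $S_n$ over $[t-2\epsilon,t-\epsilon]$ and $[t+\epsilon,t+2\epsilon]$.

Let $(t,u)$ be in the support of $\mu$, and take $s<t<s'$ with $s,s'\notin\mathcal N$. Then $S(s')-S(s)$ is not affine in any neighborhood of $u$. So, for the pair $(s,s')$, we have $\lim\Delta_n>0$ for some $(k,i)$ with $G([z_{i-1},z_{i+1}])$ inside any prescribed neighborhood of $u$. By (ii) and locally uniform convergence, there are points $(t',u')$ arbitrarily close to $(t,u)$ such that $t'$ minimizes $D(\cdot,u')$. Continuity of $D$ gives (S2). ∎

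### A.2 Proofs for Sections 2 and 4

For functions in $\mathbb C_0$ with square integrable derivatives, put $\langle v,\tilde v\rangle:=\int v'\tilde v'$. Then
$$\langle v,\Gamma(u,\cdot)\rangle=v(u),\qquad\langle v,\Lambda_{k,i}\rangle=\beta_{k,i}(v),\qquad\langle a,v\rangle=\int v\kappa .$$
Moreover, $\langle v,\tilde v\rangle\ge0$ if $v$ is concave and $\tilde v\ge0$.

**Proof of Theorem 2.2.** *Step 1: Existence.* Let $L=2^K$. Consider the $2L$-periodic paths $v:\mathbb R\to\mathbb C_0$ which are constant on the intervals $[j/L,(j+1)/L)$ and whose values are piecewise linear on the grid of level $K$. They form a Euclidean space with squared norm $\int_{-L}^L\langle v(t),v(t)\rangle\,dt$. Let $W_L$ be the bilinear interpolant of $W$ on the grid of mesh $1/L$, and let $a_L$ be the linear interpolant of $a$. The time derivative $\dot W_L$ on $[-L,L)$, extended periodically, is a standard Gaussian vector in this space.

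Let $V_L$ be the projection of $\dot W_L$ onto the polyhedron of those $v$ for which all jumps of $v(t)+L^{-1}\lfloor Lt\rfloor a_L$ are concave. Put $S_L(t):=V_L(t)+L^{-1}\lfloor Lt\rfloor a_L$. The Lagrange multipliers at the grid time $t$ form a function $\lambda_t=\sum_i\lambda_{t,i}\Lambda_{K,i}\ge0$, periodic in $t$, and
$$\dot W_L(t)-V_L(t)=L(\lambda_{t+1/L}-\lambda_t).$$
If the jump of $S_L$ at $t$ has a kink at $u$, then $\lambda_t(u)=0$. So $t$ minimizes $(W_L-\int_0^\cdot V_L)(\cdot,u)$ over $[-L,L]$, provided that $|t|\le L$. Summing the display over one period and using cyclic symmetry gives $\mathbb EV_L(t)=0$.

Projections are $1$-Lipschitz. So Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6) gives, for deterministic $\phi$ and $r>0$,
$$\mathbb P\Bigl(\int_{-L}^L\langle V_L,\phi\rangle\,dt>r\Bigr)\le\exp\Bigl(-\frac{r^2}{2\int\langle\phi,\phi\rangle\,dt}\Bigr). \tag{A.1}$$
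For $k\le K$, the function $\beta_{k,i}(S_L(\cdot))$ is isotonic, and $\beta_{k,i}(a_L)\le b\max\kappa$. Hence
$$\beta_{k,i}(V_L(0))\le b\int_0^{1/b}\beta_{k,i}(V_L(t))\,dt+\max\kappa,$$
and an analogous lower bound holds with $[-1/b,0]$. Since $\langle\Lambda_{k,i},\Lambda_{k,i}\rangle=2/b$, (A.1) yields
$$\mathbb P\bigl(|\beta_{k,i}(V_L(0))|>\max\kappa+r\bigr)\le2e^{-r^2/4}. \tag{A.2}$$
By Lemma A.1(a,c), $\mathbb E\,\mathcal O_k(V_L(t))\le Ck$ for all $k$ and $t$.

By (T), a subsequence of $(\int_0^\cdot V_L,W_L)$ converges weakly. Its limit is invariant under dyadic shifts, hence under all shifts. Lemma A.2, with $G$ the identity, gives (S1) and (S2). A stationary càdlàg process is almost surely continuous at $0$. So $V_L(0)$ converges too, and Fatou's lemma completes (S3). We have constructed a $\kappa$-solution which satisfies (A.2) for all $k$.

*Step 2: Uniqueness.* Let $V^1$ be any $\kappa$-solution, and let $V^2$ be the one from Step 1. Following Yamada and Watanabe (1971), realize them with the same $W$ and conditionally independent given $W$. This coupling is stationary. It suffices to prove $V^1=V^2$, since conditional independence then forces both to be functions of $W$.

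Fix $k,i$. For $p=1,2$, the function $M^p(t):=\beta_{k,i}(S^p(t))$ is isotonic and tends to $\pm\infty$ as $t\to\pm\infty$. For $s\in\mathbb R$ let $\tau^p=\tau^p(s):=\inf\{t:M^p(t)>s\}$, and let $I(s)$ be the interval between $\tau^1$ and $\tau^2$. The point $\tau^p$ lies in the support of $dM^p=\int\Lambda_{k,i}(u)\,\mu^p(\cdot,du)$. By (S2) and continuity, it minimizes $D^p(\cdot,u^p)$ for some $u^p\in[z_{i-1},z_{i+1}]$. With oriented integrals and $\Delta W:=W(\tau^2)-W(\tau^1)$, this implies
$$\int_{\tau^1}^{\tau^2}V^1(t,u^1)\,dt\le\Delta W(u^1),\qquad\int_{\tau^1}^{\tau^2}V^2(t,u^2)\,dt\ge\Delta W(u^2).$$
For $\lambda\ge1$ put $\Xi^\lambda(\tau):=\sup_t\bigl(\omega_{k,i}(W(t)-W(\tau))-\lambda b|t-\tau|\bigr)$. Subtract the two inequalities and replace $u^1,u^2$ with $z_i$. For $F:=V^1-V^2$ we obtain
$$\int_{\tau^1}^{\tau^2}F(t,z_i)\,dt\le\int_{I(s)}\bigl(\omega_{k,i}(V^1)+\omega_{k,i}(V^2)+2\lambda b\bigr)dt+2\,\Xi^\lambda(\tau^2). \tag{A.3}$$

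We integrate (A.3) over $\{s:\tau^2(s)\in(0,1]\}$ and take expectations, using the mass transport principle. It says that a measure on $\mathbb R^2$ which is invariant under diagonal shifts gives equal mass to $(0,1]\times\mathbb R$ and $\mathbb R\times(0,1]$. For a jointly stationary process $g\ge0$, apply this to the measure
$$A\times A'\mapsto\mathbb E\int1_A(\tau^2(s))\int_{A'}1\{\tau^1(s)<t<\tau^2(s)\}\,g(t)\,dt\,ds .$$
The common mass is $\mathbb E\,g(0)(M^1(0)-M^2(0))^+$. The opposite orientation gives the negative part. Since $M^1-M^2=\beta_{k,i}(F)$, we find, with $F,V^1,V^2$ evaluated at time $0$,
$$\mathbb E\,F(z_i)\beta_{k,i}(F)\le\mathbb E\bigl(\omega_{k,i}(V^1)+\omega_{k,i}(V^2)+2\lambda b\bigr)|\beta_{k,i}(F)|+2\,\mathbb E\int_{(0,1]}\Xi^\lambda\,dM^2. \tag{A.4}$$

To bound the last term, note that for $|v|\le1$,
$$W(t/b,z_i+bv)-W(t/b,z_i)=B(t,v)-v\sqrt b\,B'(t),$$
where $B$ is a two-sided Brownian sheet and $B'$ is a two-sided Brownian motion. Both are continuous and grow sublinearly in $t$, with Gaussian maximal inequalities. By dominated convergence, the $L^2$ norm of $\sup_{[0,1/b]}\Xi^\lambda$ is at most a number $\epsilon(\lambda)$ which is independent of $k,i$ and tends to $0$ as $\lambda\to\infty$. By (A.2), $M^2(1/b)-M^2(0)$ has $L^2$ norm at most $C$. Stationarity now gives
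$$\mathbb E\int_{(0,1]}\Xi^\lambda\,dM^2=b\,\mathbb E\int_{(0,1/b]}\Xi^\lambda\,dM^2\le Cb\,\epsilon(\lambda).$$

Put $e_k:=\mathbb E\,\mathcal B_k(F(0))$ and $T_k:=e_1+\dots+e_k$. Sum (A.4) over $i$, and use Lemma A.1, (S3) and the Cauchy–Schwarz inequality. With a constant depending on the two solutions,
$$T_k\le32\,\mathbb E\,\mathcal E_k(F(0))\le C(\sqrt k+\lambda)\sqrt{e_k}+C\epsilon(\lambda).$$
Suppose that $T_{k_o}>0$ for some $k_o$, and choose $\lambda$ with $C\epsilon(\lambda)\le T_{k_o}/2$. Then $T_k^2\le C'ke_k$ for all $k>k_o$, so
$$\frac1{T_{k-1}}-\frac1{T_k}\ge\frac{e_k}{T_k^2}\ge\frac1{C'k}.$$
Summing over $k$ gives a contradiction. Hence all $e_k$ vanish, and $F(0)=0$ almost surely. Stationarity and right-continuity complete the proof of (a).

*Step 3: The remaining parts.* The pair $\bigl(-V_\kappa((-t)-),W(-t)\bigr)$ gives a $\kappa$-solution. The pair $\bigl(\lambda^{1/3}V_\kappa(\lambda^{2/3}t),\lambda^{-1/3}W(\lambda^{2/3}t)\bigr)$ gives a $\lambda\kappa$-solution. So (b) follows from (a).

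For (c), use the Schauder expansion $v=\sum_k\sum_{i\text{ odd}}2^{-k-1}\beta_{k,i}(v)\Lambda_{k,i}$. At each level, at most two terms contribute to $v(u)-v(u')$, each at most $\min(2^{-k},|u-u'|)\,|\beta_{k,i}(v)|$. Now apply (A.2) and Minkowski's inequality. By Kolmogorov's criterion, the Hölder norm of order $3/4$ of $V_\kappa(0)$ is integrable.

For (d), suppose that $V_\kappa(0,u_o)=0$ almost surely, so that $V_\kappa(\cdot,u_o)\equiv0$. Fix $r>0$, and for each $k$ choose $i$ with $|z_i-u_o|\le b$. By (A.2), the function $\beta_{k,i}(S)$ increases on $[0,r/b]$ with probability at least $1-C/r^2$. In that case, (S2) gives $D(t,u)\le D(2r/b,u)$ for some $t\in[0,r/b]$ and $|u-u_o|\le2b$. The Hölder bound implies that $D(t,u)=W(t,u_o)+O_p(b^{-1/4})$, uniformly over such $u$ and $t\in[0,2r/b]$. Brownian scaling and $k\to\infty$ yield
$$\mathbb P\Bigl(\min_{[0,1]}W(\cdot,u_o)\le W(2,u_o)\Bigr)\ge1-C/r^2 .$$
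This is false for large $r$. ∎

**Proof of Theorem 4.1.** (a) Let $\sigma^2:=u(1-u)$, $\gamma:=\Gamma(u,\cdot)$ and $\psi:=\gamma(1-\gamma/\sigma^2)$. Then $0\le\psi\le\gamma$, $\langle\psi,\gamma\rangle=\psi(u)=0$ and $\langle\psi,\psi\rangle=\sigma^2/3$. Since $\int\psi=\frac13\int\gamma$, we also have $\int\psi\kappa\ge\varrho\,a(u)/3$. For $0\le t\le1$ put
$$\Phi(t):=(1-t)^2(\gamma-\varrho\,t\,\psi)\ge0 .$$
Elementary integration gives
$$A_1:=\int_0^1\langle a,\Phi\rangle\,dt\le\frac{a(u)}3\Bigl(1-\frac{\varrho^2}{12}\Bigr),\qquad A_2:=\int_0^1\langle\dot\Phi,\dot\Phi\rangle\,dt=\frac{4\sigma^2}3\Bigl(1+\frac{\varrho^2}{30}\Bigr).$$
Thus $A_1A_2\le s(u)^3(1-\varrho^2/20)/9$.

For $r>0$ let $T:=r/(3A_1)$ and $\phi(t):=-T^{-1}\dot\Phi(t/T)1_{[0,T]}(t)$. The jumps of $S_L$ are concave and $\Phi\ge0$. So integration by parts gives
$$V_L(0,u)\le\int\langle S_L,\phi\rangle\,dt=\int\langle V_L,\phi\rangle\,dt+TA_1+o(1)$$
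as $L\to\infty$, with a deterministic remainder. Since $\int\langle\phi,\phi\rangle\,dt=A_2/T$, (A.1) yields in the limit
$$\mathbb P\bigl(V_\kappa(0,u)>r\bigr)\le\exp\Bigl(-\frac{2r^3}{27A_1A_2}\Bigr).$$
Take $r=s(u)z$ and use symmetry.

(b) We have $a(u)\ge c\bar u$, so $\mathbb E\check V(u)^2\ge c\bar u^{4/3}$. Apply Theorem 2.2(c) with $u'\in\{0,1\}$.

(c) By Theorem 2.2(c), it suffices to bound the denominator from below by $c_\epsilon(u'-u)$. The Brownian motion
$$R:=W(\cdot,u')-\frac{1-u'}{1-u}W(\cdot,u)$$
is independent of $W(\cdot,u)$. Its variance per unit time is $v:=(u'-u)(1-u')/(1-u)$, and this is also its covariance with $W(\cdot,u')$. By the Cameron–Martin formula,
$$\mathbb E\bigl(\check V(u')-\check V(u)\bigr)\bigl(R(1)-R(-1)\bigr)=v\,g,$$
where $g$ is the derivative at $\lambda=0$ of $\mathbb E\check V(u')$ when $\lambda\int_0^t1_{[-1,1]}$ is added to $W(t,u')$.

Let $J\ni0$ be the maximal interval on which the convex minorant has slope $\check V(u')$. The max-min formula for this slope shows that it is isotonic in $\lambda$, with lower right derivative at least $1/(1+|J|)$. Fatou's lemma gives $g\ge\mathbb E(1+|J|)^{-1}$, which is at least $c_\epsilon$ by Brownian scaling. By the Cauchy–Schwarz inequality, the denominator is at least $vg^2/2$. ∎

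### A.3 A preliminary bound

From now on (A) holds. We use the interpolation between design points only through monotonicity. The matrix $\hat h$ and the functions $\kappa_x$ are invariant under smooth increasing transformations of the two variables. So we may assume that both marginals are uniform on $[0,1]$.

Put $N:=n^{1/3}$, and write $A\lesssim B$ if $A\le(\log n)^CB$ for all large $n$. Let $\mathcal G_n$ be the event on which the following two statements hold.

1. For all rectangles $R$, the empirical and true probabilities differ by at most $(\log n)^2(\sqrt{|R|/n}+1/n)$, where $|R|$ is the area.
2. Each observation with a smallest or largest coordinate has its other rank in $[2n/\log n,\ n-2n/\log n]$.

Then $\mathbb P(\mathcal G_n)\to1$. For the first statement use Bernstein's inequality on a grid of mesh $1/n$. For the second use the boundedness of the conditional densities. All pathwise statements below refer to $\mathcal G_n$ and large $n$. In particular, $|x_j-j/n|+|y_k-k/n|\lesssim n^{-1/2}$.

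We identify a matrix with the measure which spreads its entry $(j,k)$ uniformly over the cell $(\frac{j-1}n,\frac jn]\times(\frac{k-1}n,\frac kn]$. Let $h^0_{jk}$ be the integral of $h$ over this cell. The matrix $h^0$ satisfies (2.1), its entries are of order $n^{-2}$, and it has the same marginals as $w$. For all rectangles $R$,
$$|w(R)-h^0(R)|\lesssim\sqrt{|R|/n}+1/n. \tag{A.5}$$
Indeed, rounding to the grid costs $O(1/n)$. A grid rectangle with sides $p,q$ corresponds to a rectangle $R'$ bounded by order statistics, whose empirical probability is $w(R)$. The sides of $R'$ differ from $p$ and $q$ by $\lesssim\sqrt{p/n}$ and $\lesssim\sqrt{q/n}$. The averages of $h$ over $R$ and $R'$ differ by $\lesssim n^{-1/2}$. This proves (A.5).

Consequently, a rectangle with $w(R)=0$ has area $\lesssim1/n$. So the complement of $\mathcal P$ has $\lesssim n$ cells. Together with the second statement in $\mathcal G_n$, this also shows that every row and column of $\mathcal P$ has at least $n/\log n$ cells.

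A *node* $\nu=(j,k)$ with $1\le j,k<n$ is identified with the point $(j/n,k/n)$. Let $SW_\nu,NW_\nu,SE_\nu$ be the corresponding quadrants of the unit square. For a matrix $\theta$ put
$$\nabla\theta_\nu:=\theta_{jk}+\theta_{j+1,k+1}-\theta_{j,k+1}-\theta_{j+1,k}.$$
When $\theta$ is an integrand, we view it as a step function. For a signed measure $\xi$ with zero marginals, summation by parts gives
$$\int\theta\,d\xi=\sum_\nu\nabla\theta_\nu\;\xi(SW_\nu). \tag{A.6}$$
Call $\nu$ *inner* if $w(NW_\nu)$ and $w(SE_\nu)$ are positive, that is, if the four adjacent cells belong to $\mathcal P$. Put $\mu_\nu:=\nabla(\log\hat h)_\nu\ge0$ for inner nodes, and $\mu_\nu:=0$ otherwise. Let
$$D_\nu:=(\hat h-w)(SW_\nu)=(w-\hat h)(NW_\nu)=(w-\hat h)(SE_\nu).$$
Multiplying $\hat h$ by $e^\lambda$ on $SW_\nu$ preserves (2.1) for $\lambda>0$, and also for small $\lambda<0$ if $\mu_\nu>0$. Differentiating the likelihood gives
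$$D_\nu\ge0;\qquad D_\nu>0\ \text{ implies that $\nu$ is inner and }\mu_\nu=0. \tag{A.7}$$

The next bound serves only as a starting point. Its order agrees with that found by Hütter et al. (2020b) for related estimators.

**Lemma A.3.** $\sum_{j,k}\bigl(\hat h_{jk}^{1/2}-(h^0_{jk})^{1/2}\bigr)^2\lesssim N^{-2}$.

**Proof.** *Step 1: $\sum_\nu\mu_\nu\lesssim1$.* Partition the nodes into $O(\log^2n)$ boxes in which each of $j,n-j,k,n-k$ varies by a factor of at most $2$. Fix a box containing a node with $\mu_\nu>0$. Let $A$ and $A'$ be the largest northwest and southeast quadrants of its nodes, and put $\Pi:=w(A)w(A')\ge n^{-2}$.

If $\nu$ is in the box and $\mu_\nu>0$, then $\hat h(NW_\nu)=w(NW_\nu)\ge1/n$ by (A.7). Since $|A|\le4|NW_\nu|$, (A.5) gives $w(A)\lesssim\hat h(NW_\nu)$. Likewise $w(A')\lesssim\hat h(SE_\nu)$.

For cells $e,e'\in\mathcal P$, the sum of $\mu_\nu$ over all $\nu$ with $e\subset NW_\nu$ and $e'\subset SE_\nu$ is zero or a log odds ratio of $\hat h$. It is therefore at most $-\log(\hat h_e\hat h_{e'})$. Use $-p\log p\le6p\log n+n^{-6}$ and $\hat h(A)\hat h(A')\le\Pi$. With sums over the nodes of the box,
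$$\Pi\sum\mu_\nu\lesssim\sum\mu_\nu\,\hat h(NW_\nu)\hat h(SE_\nu)\le-\sum_{e\subset A,\,e'\subset A'}\hat h_e\hat h_{e'}\log(\hat h_e\hat h_{e'})\le6\Pi\log n+n^{-2}.$$

*Step 2: A bounded extension of $\log\hat h$.* Put $\Psi_{jk}:=\sum_{j'<j,\,k'<k}\mu_{(j',k')}$. On $\mathcal P$, two consecutive rows of $\log\hat h-\Psi$ differ by a constant on their common columns. The columns of $\mathcal P$ are intervals. So $\log\hat h-\Psi$ extends to a full matrix $\lambda$ of the form $\lambda_{jk}=\lambda'_j+\lambda''_k$.

We have $\lambda\le0$ on $\mathcal P$. By Birkhoff's theorem, $n\hat h$ is a mixture of at most $n^2$ permutation matrices. So some permutation $\pi$ satisfies $\hat h_{j,\pi j}\ge n^{-3}$ for all $j$. Hence $\lambda_{j,\pi j}\ge-\Theta$, where $\Theta:=3\log n+\max\Psi\lesssim1$.

Given any $(j,k)$, at least $n^2/\log^2n$ pairs $(j',k')$ satisfy $(j,\pi j')\in\mathcal P$ and $(\pi^{-1}k',k)\in\mathcal P$. One of them belongs to $\mathcal P$, and then
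$$\lambda_{jk}=\lambda_{j,\pi j'}+\lambda_{\pi^{-1}k',k}+\lambda_{j'k'}-\lambda_{j',\pi j'}-\lambda_{\pi^{-1}k',k'}\le2\Theta .$$
It follows that $\lambda_{jk}=\lambda_{j,\pi j}+\lambda_{\pi^{-1}k,k}-\lambda_{\pi^{-1}k,\pi j}\ge-4\Theta$. Thus $\theta:=\lambda+\Psi-\log h^0$ satisfies
$$\hat h=1_{\mathcal P}\,h^0e^\theta,\qquad\max|\theta|\lesssim1,\qquad\sum_\nu|\nabla\theta_\nu|\lesssim1,\qquad\nabla\theta_\nu\le\mu_\nu .$$

*Step 3: The noise.* Let $\xi$ be the density of $w-h^0$. Let $\mathsf P_k$ and $\mathsf Q_k$ average over dyadic intervals of level $k$ in the first and second variable, respectively. With $\ell:=\lfloor\log_2N\rfloor$, consider the usual sparse grid approximation
$$\xi':=\sum_{k=1}^\ell(\mathsf P_k-\mathsf P_{k-1})\mathsf Q_{\ell-k}\,\xi .$$
By (A.5), $\|\xi'\|_2\lesssim\sqrt{2^\ell/n}\le N^{-1}$. Since $\xi$ has zero marginals, $\xi-\xi'$ is a sum of $O(\ell)$ terms $\pm(1-\mathsf P_k)(1-\mathsf Q_l)\xi$ with $k+l\ge\ell-1$. Each term has zero marginals. Its integral over a southwest quadrant is a combination, with coefficients in $[-1,1]$, of four integrals of $\xi$ over rectangles of area at most $2^{-k-l}$. By (A.5) this is $\lesssim N^{-2}$. Now (A.6) gives
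$$\int\theta\,d(w-h^0)\lesssim N^{-1}\|\theta\|_2+N^{-2}.$$

*Step 4: Conclusion.* By (A.6) and (A.7), $\int\theta\,d(\hat h-w)\le\sum_\nu\mu_\nu D_\nu=0$. The complement of $\mathcal P$ has area $\lesssim1/n$, so
$$\mathcal J:=\sum_{\mathcal P}h^0\,\theta(e^\theta-1)\lesssim N^{-1}\|\theta\|_2+N^{-2}.$$
Since $\theta(e^\theta-1)\ge\theta^2/(1+|\theta|)$, we also have $\|\theta\|_2^2\lesssim\mathcal J+1/n$. Therefore $\mathcal J\lesssim N^{-2}$. The claim follows from $(e^{\theta/2}-1)^2\le\theta(e^\theta-1)$. ∎

We now rescale. For $t\in[0,N)$ let $x(t):=x_{\lfloor N^2t\rfloor+1}$, and let $Y(t)$ be the response observed at $x(t)$. Put $\chi(t):=Nx(t)$, so that $|\chi(t)-t|\lesssim N^{-1/2}$. From here on, the symbols $V,W,D$ denote the finite-sample processes
$$V(t):=N(G_{x(t)}-\hat G_{x(t)}),\qquad\dot W(t,y):=N\bigl(G_{x(t)}(y)-1\{Y(t)\le y\}\bigr),$$
$W(t):=\int_0^t\dot W$ and $D(t):=W(t)-\int_0^tV$. The process $D$ is piecewise linear in $t$, and $D(j/N^2,y_k)=N^2D_{(j,k)}$. Hence $D\ge0$.

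Fix a small $\alpha>0$. Let $\mathbb T:=[\alpha N,(1-\alpha)N]$ and $K_n:=\lfloor(\log_2N)/20\rfloor$.

**Lemma A.4.** *We have*
$$\frac1N\int_0^N\|V\|^2\,dt\lesssim1,\qquad\sup_{\mathbb T}\|V\|\lesssim N^{1/3},\qquad\frac1N\int_{\mathbb T}\mathcal O_{K_n}(V)\,dt\lesssim1 .$$

**Proof.** Let $Q_j^0:=\sum_knh^0_{jk}\delta_{y_k}$. Its distribution function differs from $G_{x_j}$ by $\lesssim n^{-1/2}$. Let $d_j^2:=n\sum_k(\hat h_{jk}^{1/2}-(h^0_{jk})^{1/2})^2$. By Lemma A.3, the average of $N^2d_j^2$ over $j$ is $\lesssim1$. Hellinger distance dominates total variation, which gives the first claim.

Monotonicity of $\hat G_x$ gives $V(t')\ge V(t)-C(t'-t+1)$ for $t'>t$. Consequently:

**(M)** If $t\in\mathbb T$ and $v:=\|V(t)\|\ge C$, then $\|V\|\ge v/2$ on an interval with endpoint $t$ and length $\min(cv,\alpha N/2)$.

Since $v\le N$, the second claim follows from (M) and the first one.

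In particular, $\hat Q_{x(t)}(J)\le Cb$ for $t\in\mathbb T$ and all dyadic intervals $J$ of length $b=2^{-K_n}$. For the corresponding rows $j$, the Cauchy–Schwarz inequality gives $\sum_J|\hat Q_{x_j}-Q_j^0|(J)^2\le Cb\,d_j^2$. Thus $\mathcal O_{K_n}(V(t))\lesssim N^2d_j^2+4^{K_n}/N$, which proves the third claim. ∎

### A.4 Removing the logarithms

**Log odds.** For $t\in\mathbb T$, $k\le K_n$ and $J_i:=(z_{i-1},z_i]$, define
$$\phi_{k,i}:=N\log\frac{\hat Q_{x(t)}(J_i)}{Q_{x(t)}(J_i)},\qquad M_{k,i}:=N\log\frac{\hat Q_{x(t)}(J_{i+1})}{\hat Q_{x(t)}(J_i)},\qquad m_{k,i}:=N\log\frac{Q_{x(t)}(J_{i+1})}{Q_{x(t)}(J_i)} .$$
Put $\tilde\beta_{k,i}:=M_{k,i}-m_{k,i}=\phi_{k,i+1}-\phi_{k,i}$ and $\tilde{\mathcal B}_k:=b\sum_i\tilde\beta_{k,i}^2$.

With $g_i:=Q_{x(t)}(J_i)/b$, we have $\phi_{k,i}=N\log\bigl(1+\vartheta_{k,i}(V)/(Ng_i)\bigr)$. Here $c\le g_i\le C$ and $|g_{i+1}-g_i|\le Cb$. By Lemma A.4, $\vartheta_{k,i}(V)=o(N)$ uniformly. Hence
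$$|\tilde\beta_{k,i}|\le C\bigl(|\beta_{k,i}(V)|+b|\vartheta_{k,i}(V)|\bigr)\le C2^k\|V\| .$$
Summation by parts and Lemma A.1(a) give
$$\sum_iV(\cdot,z_i)\tilde\beta_{k,i}=b\sum_i\vartheta_{k,i}(V)\phi_{k,i}\ge c\,\mathcal E_k(V),\qquad\sum_{l\le k}\tilde{\mathcal B}_l\le C\,\mathcal E_k(V). \tag{A.8}$$

The derivative in $x$ of $\log(Q_x(J_{i+1})/Q_x(J_i))$ is the difference of the conditional means of $\partial_x\log h(x,\cdot)$ on $J_{i+1}$ and $J_i$. So (A) implies
$$cb\,d\chi\le dm_{k,i}\le Cb\,d\chi. \tag{A.9}$$
By (2.1), $M_{k,i}$ is isotonic too. Its jumps have the following property.

**(C)** If $M_{k,i}$ jumps at $t$, then $D(t,y^*)=0$ for some $y^*\in[z_{i-1},z_{i+1}]$. Hence $t$ minimizes $D(\cdot,y^*)$.

Indeed, let $t=j/N^2$. If no such $y^*$ existed, (A.7) would show that rows $j$ and $j+1$ of $\hat h$ are proportional on the columns belonging to $J_i\cup J_{i+1}$. Then there would be no jump.

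**Displacement intervals.** For $s\in\mathbb R$, let $\hat\tau(s)$ and $\tau(s)$ be the first times in $\mathbb T$ at which $M_{k,i}$ and $m_{k,i}$ exceed $s$. If there is no such time, take $\max\mathbb T$. We call the interval $I(s)$ between them a *displacement interval* of level $k$. Fubini's theorem gives
$$\int_{\mathbb T}g\,\tilde\beta_{k,i}\,dt=\int\int_{\hat\tau(s)}^{\tau(s)}g\,dt\,ds,\qquad\int_{\mathbb T}g\,|\tilde\beta_{k,i}|\,dt=\int\int_{I(s)}g\,dt\,ds. \tag{A.10}$$
Inside $I=I(s)$, the functions $M_{k,i}$ and $m_{k,i}$ lie on opposite sides of $s$. So the increase of $m_{k,i}$ there is at most $\sup_I|\tilde\beta_{k,i}|$. By (A.9) and Lemma A.4,
$$|I|\le C4^k\sup_I(1+\|V\|)\le N^{1/2}. \tag{A.11}$$

**Noise.** Conditionally on the covariates, for $r\ge1$,
$$\mathbb E\max_{|t-\tau|\le r}\omega_{k,i}(W(t)-W(\tau))^4\le C\bigl((br)^2+br/N^2\bigr). \tag{A.12}$$
To see this, apply Doob's inequality in $t$ and symmetrize. Given the responses, the symmetrized sum is a simple random walk in $y$ on either side of $z_i$, with steps $\pm1/N$. Its number of steps is a sum of independent indicators with total mean at most $CbrN^2$. A second application of Doob's inequality gives (A.12). Define
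$$\Xi_{k,i}(\tau):=\sup_t\bigl(\omega_{k,i}(W(t)-W(\tau))-b|t-\tau|\bigr),\qquad\Xi_k:=\Xi_{1,1}+b\sum_i\Xi_{k,i}.$$
For $z\ge1$, apply (A.12) with $br=2^lz$ and sum over $l\ge0$. This gives $\mathbb P(\Xi_{k,i}(\tau)>z)\le Cz^{-2}$. Hence, conditionally on the covariates,
$$\mathbb E\,\Xi_k(\tau)^{3/2}\le C. \tag{A.13}$$

For a weight function $\eta$, write $[g]_\eta:=N^{-1}\int\eta g\,dt$. In such averages, $\mathcal E_k$ and $\mathcal O_k$ are evaluated at $V(t)$. Let $H:=N^{-1}\int_{\mathbb T}(1+\|V\|^2)\,dt$.

**Lemma A.5.** *There are constants $q_o\in[7/8,1)$ and $C$, depending only on $h$, with the following property. Let $1\le K\le K_n$. Let $\eta:\mathbb T\to[0,1]$ be Lipschitz, possibly random, and zero outside $[2\alpha N,(1-2\alpha)N]$. Suppose that its total variation on each displacement interval of level at most $K$ is at most $\delta$. Put*
$$A_k:=\frac1N\int_{\mathbb T}(\eta+\delta)\,\Xi_k\,d\chi,\qquad r_k:=k[1]_\eta+\sum_{l\le k}A_l+\delta4^kH .$$
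*Then for all $q\in[q_o,1)$,*
$$\sum_{k\le K}q^k[\mathcal O_k]_\eta\le C\Bigl(q^K[\mathcal O_K]_\eta+\sum_{k\le K}q^kr_k\Bigr).$$

**Proof.** In (A.10) we only need those $s$ for which $I=I(s)$ has positive length and meets the support of $\eta$. By (A.11), $\hat\tau$ and $\tau$ are then interior points of $\mathbb T$, and they are jump points of $M_{k,i}$ and $m_{k,i}$. All integrals over $s$ are restricted to these values. By (A.9), $\int g(\tau(s))\,ds\le Cb\int_{\mathbb T}g\,d\chi$ for $g\ge0$.

*Step 1: One interval.* Let $\Omega_{k,i}(s):=\omega_{k,i}\bigl(\int_I\eta\dot W\,dt\bigr)$. Integration by parts gives $\Omega_{k,i}\le(\eta(\hat\tau)+\delta)(\Xi_{k,i}(\tau)+b|I|)$. With (A.10),
$$\frac1N\sum_i\int\Omega_{k,i}\,ds\le C\bigl(A_k+[\tilde{\mathcal B}_k^{1/2}]_\eta+\delta2^kH\bigr). \tag{A.14}$$
By (C), $\int_{\hat\tau}^\tau(V-\dot W)(t,y^*)\,dt\le0$ for some $y^*\in[z_{i-1},z_{i+1}]$. Multiply by $\eta(\hat\tau)$, replace this constant with $\eta(t)$, and then replace $y^*$ with $z_i$. For the first replacement, integrate by parts and use $\|W(t)-W(\tau)\|\le2\Xi_{1,1}(\tau)+|I|$ on $I$. We obtain
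$$\int_{\hat\tau}^\tau\eta\,(V-\dot W)(t,z_i)\,dt\le\int_I\eta\,\omega_{k,i}(V)\,dt+\Omega_{k,i}+\delta\int_I(1+\|V\|)\,dt+2\delta\,\Xi_{1,1}(\tau).$$
Integrate over $s$ and sum over $i$. With $\mathcal Z_k:=\sum_i\dot W(\cdot,z_i)\tilde\beta_{k,i}$, it follows from (A.8), (A.10), (A.14) and Lemma A.1(b) that
$$c[\mathcal E_k]_\eta\le[\mathcal Z_k]_\eta+C\Bigl([\mathcal O_k]_\eta^{1/2}[\tilde{\mathcal B}_k]_\eta^{1/2}+A_k+[\tilde{\mathcal B}_k^{1/2}]_\eta+\delta4^kH\Bigr). \tag{A.15}$$

*Step 2: Telescoping the noise.* Let $\xi_{k,i}:=\dot W(\cdot,z_{i-1})-\dot W(\cdot,z_i)$. Then $\mathcal Z_k=\sum_i\xi_{k,i}\phi_{k,i}$ and $\mathcal Z_0=0$. For odd $i$, the intervals $J_i$ and $J_{i+1}$ are the halves of one interval of level $k-1$. Express their conditional probabilities through the log odds. With $p(s):=1/(1+e^{-s/N})$, this gives
$$\mathcal Z_k-\mathcal Z_{k-1}=\sum_{i\text{ odd}}\int_{m_{k,i}}^{M_{k,i}}\bigl((1-p(s))\,\xi_{k,i+1}-p(s)\,\xi_{k,i}\bigr)\,ds .$$
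By Fubini's theorem, $[\mathcal Z_k-\mathcal Z_{k-1}]_\eta$ is at most the left side of (A.14). We sum these bounds over the levels. By (A.8),
$$\sum_{l\le k}\tilde{\mathcal B}_l^{1/2}\le(Ck\,\mathcal E_k)^{1/2}\le\epsilon\,\mathcal E_k+Ck/\epsilon .$$
For small $\epsilon$, the first term is absorbed by the left side of (A.15). Thus
$$[\mathcal E_k]_\eta\le C\bigl([\mathcal O_k]_\eta^{1/2}[\tilde{\mathcal B}_k]_\eta^{1/2}+r_k\bigr). \tag{A.16}$$

*Step 3: Summing over scales.* Let $\Sigma_O,\Sigma_E,\Sigma_B,\Sigma_r$ be the sums over $k\le K$ of $q^k$ times $[\mathcal O_k]_\eta,[\mathcal E_k]_\eta,[\tilde{\mathcal B}_k]_\eta,r_k$, respectively. Put $\Theta:=q^K[\mathcal O_K]_\eta$. For $q\ge7/8$,
$$\Sigma_O\le7\Theta+12\Sigma_E,\qquad\Sigma_B\le C\bigl((1-q)\Sigma_O+\Theta\bigr),\qquad\Sigma_E\le\Sigma_O/48+C(\Sigma_B+\Sigma_r).$$
The first inequality follows from Lemma A.1(b), the second from (A.8) by Abel summation, and the third from (A.16). Together they give
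$$\Sigma_O\le\bigl(1/4+C(1-q)\bigr)\Sigma_O+C(\Theta+\Sigma_r).$$
Choose $q_o$ such that $C(1-q_o)\le1/4$. ∎

Let $\mathbb E'$ denote expectation restricted to $\mathcal G_n$.

**Lemma A.6.** *Let $\eta_o:[0,1]\to[0,1]$ be Lipschitz with compact support in $(0,1)$, and let $[\cdot]$ refer to the weight $\eta_o(\cdot/N)$. With $C$ depending only on $h$:*

**(a)** *For $q\in[q_o,1)$, $\ \limsup_n\mathbb E'\sum_{k\le K_n}q^k[\mathcal O_k]\le C(1-q)^{-2}\int\eta_o$.*

**(b)** *For each $k$, $\ \limsup_n\mathbb E'[\mathcal E_k]\le Ck\int\eta_o$.*

**(c)** *$\lim_{R\to\infty}\limsup_n\mathbb E'\bigl[\|V\|^21\{\|V\|\ge R\}\bigr]=0$.*

**Proof.** Choose $\alpha$ such that $\eta_o$ vanishes outside $[2\alpha,1-2\alpha]$. By (A.11), Lemma A.5 applies with $K=K_n$ and $\delta=O(N^{-1/2})$. By Lemma A.4, both $q^{K_n}[\mathcal O_{K_n}]$ and $\delta4^{K_n}H$ tend to $0$. By (A.13), $\mathbb E'A_k\le C\int\eta_o+o(1)$ uniformly in $k$. This proves (a). Since $\mathcal O_l\ge\mathcal E_k$ for $l\ge k$, part (b) follows with $q=\max(q_o,1-1/k)$.

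For (c), fix $K$, then a small $\epsilon>0$, and then $R\ge1$. Define
$$\rho(t):=\sup_{r\in\mathbb T}\bigl(1+\|V(r)\|-\epsilon|t-r|\bigr),\qquad\eta:=\eta_o(\cdot/N)\min(1,\rho/R).$$
The function $\rho$ is $\epsilon$-Lipschitz and dominates $1+\|V\|$. If $4^K\epsilon$ is small, (A.11) gives $|I|\le C4^K\inf_I\rho$ for displacement intervals of level at most $K$. On such an interval, $\min(1,\rho/R)$ is constant if $\inf_I\rho\ge R$. Otherwise its variation is at most $\epsilon|I|/R\le C4^K\epsilon$. So Lemma A.5 applies with $\delta=C4^K\epsilon+o(1)$ and yields
$$\bigl[\|V\|^21\{\|V\|\ge R\}\bigr]\le[\mathcal O_1]_\eta\le C\Bigl(q_o^K[\mathcal O_K]+\sum_{k\le K}r_k\Bigr). \tag{A.17}$$

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $\|V\|$ restricted to $[\alpha N/2,(1-\alpha/2)N]$. In the definition of $\rho(t)$, only points with $\epsilon|t-r|\le\|V(r)\|$ matter. So (M) and Lemma A.4 imply $\rho\le C(1+\mathcal M/\epsilon)$ on $\mathbb T$. Part (a), applied with a wider weight, and the $L^2$ maximal inequality show that $\mathbb E'H$ and $\mathbb E'N^{-1}\int_{\mathbb T}\mathcal M\,dt$ are bounded in $n$.

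The measure $d\chi$ gives bounded mass to unit intervals. Hence $\mathbb E'[1]_\eta$ and $\mathbb E'N^{-1}\int\eta\,d\chi$ are of order $O(1/(\epsilon R))$. By Hölder's inequality and (A.13), $\mathbb E'A_k=O\bigl((\epsilon R)^{-1/3}+\delta\bigr)$. Take expectations in (A.17), and let $n\to\infty$, $R\to\infty$ and $\epsilon\to0$, in this order. Only $Cq_o^K\limsup_n\mathbb E'[\mathcal O_K]$ remains. By (a) with some $q>q_o$, this tends to $0$ as $K\to\infty$. ∎

### A.5 Proofs for Section 3

**Proof of Theorem 3.1.** We may assume that $\mathfrak X_o$ has positive length. Let $\zeta$ be uniform on $\mathfrak X_o$ and independent of the data. Define
$$V_n(t):=V(N\zeta+t),\qquad W_n(t):=W(N\zeta+t)-W(N\zeta),\qquad S_n(t):=N\bigl(G_\zeta-\hat G_{x(N\zeta+t)}\bigr),$$
and $U_n(t):=\int_0^tV_n$.

*Tightness.* Lemma A.6(a) verifies (T) on $\mathcal G_n$. Given $\zeta$ and the covariates, $W_n$ is a partial sum process of independent bounded terms. Donsker's theorem gives convergence for finitely many $y$. Summing (A.12) over $i$ gives asymptotic equicontinuity in $y$. So every subsequence has a further subsequence along which $(\zeta,U_n,W_n)$ converges weakly to a limit with continuous paths. Write this limit as
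$$\bigl(\zeta,\ U^*(\cdot,G_\zeta(\cdot)),\ W^*(\cdot,G_\zeta(\cdot))\bigr).$$
Given $\zeta$, the process $W^*$ is a Kiefer process.

*Identification.* Pass to an almost sure representation, and to a further subsequence along which $\mathcal G_n$ eventually holds. We check the hypotheses of Lemma A.2 with $G=G_\zeta$ and $\kappa=\kappa_\zeta$. Taylor's formula gives $S_n-V_n\to t\,a_\zeta(G_\zeta(y))$. Monotonicity and convergence of $U_n$ show that $S_n$ is locally bounded. Take
$$\Delta_n:=M_{k,i}(N\zeta+t)-M_{k,i}(N\zeta+s)\ge0 .$$
Expanding the logarithms gives (i), and (C) gives (ii). So the right derivative $V^*$ of $U^*$ satisfies (S1) and (S2).

A time shift by $r$ amounts to replacing $\zeta$ with $\zeta+r/N$. This changes its law by $O(1/N)$ in total variation. Therefore $(V^*,W^*)$ has the stationarity in (S3), conditionally on $\zeta$. In particular, $V^*$ is almost surely continuous at $0$. Lemmas A.2 and A.6(b), together with Fatou's lemma, give
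$$\mathbb E\,\eta_o(\zeta)\,\mathcal E_k(V^*(0)\circ G_\zeta)\le Ck\,\mathbb E\,\eta_o(\zeta)$$
for all Lipschitz weights $\eta_o$ supported in $\mathfrak X_o$. So the conditional mean of $\mathcal E_k(V^*(0)\circ G_\zeta)$ is at most $Ck$. By Lemma A.1(c), the same holds for $\mathcal O_k$. Composition with the bi-Lipschitz map $G_\zeta^{-1}$ changes $\mathcal O_k$ by a bounded factor at most, so (S3) holds.

By Theorem 2.2(a), $V^*=V_{\kappa_\zeta}$, and this is a function of $(\zeta,W^*)$. Finally, $Z_{n,\zeta}$ lies between $S_n(-N^{-1/4})$ and $S_n(N^{-1/4})$. Since the limit does not depend on the subsequence, Lemma A.2 shows that
$$(\zeta,Z_{n,\zeta})\to(\zeta,Z_\zeta)\quad\text{in distribution}, \tag{A.18}$$
jointly with $W_n$.

*Part (b).* Use two independent points $\zeta,\zeta'$ with the same data. Bounded time windows around $N\zeta$ and $N\zeta'$ are disjoint with probability tending to one. So the two limiting Kiefer processes are independent given $(\zeta,\zeta')$. The two limiting errors are functions of these processes, so they are conditionally independent as well. For bounded $\varphi$, the mean of the integral in (b) therefore converges to the asserted limit, and its variance tends to $0$.

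On $\mathcal G_n$ we have $\|Z_{n,x}\|\le\max_\pm\|V(Nx\pm1)\|+C$. Moreover, the bounds above give $\mathbb E\|Z_\zeta\|^2<\infty$. So Lemma A.6(c) extends the result, by truncation, to $\varphi$ of quadratic growth.

*Part (a).* Let $g_n(x):=\mathbb E\varphi(Z_{n,x})$ and $g(x):=\mathbb E\varphi(Z_x)$. By (A.18), $g_n\to g$ weakly in $L^2(\mathfrak X_o)$. Now use one point $\zeta$ and two independent samples. The limiting errors are again conditionally independent, so $\int_{\mathfrak X_o}g_n^2\to\int_{\mathfrak X_o}g^2$. Hence $g_n\to g$ in $L^2(\mathfrak X_o)$. Since $\varphi$ is bounded and $P(\mathfrak X_o)$ can be arbitrarily close to one, (a) follows. ∎

**Proof of Corollary 3.2.** Apply Theorem 3.1(b) with $\varphi(x,z)=\int|z|\,dQ_x$ and with $\varphi(x,z)=\int z^2\,dy$. The limits are positive by Theorem 2.2(d). ∎

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

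Brunk, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press.

Dardanoni, V. and Forcina, A. (1998). A unified approach to likelihood inference on stochastic orderings in a nonparametric context. *J. Amer. Statist. Assoc.* 93, 1112–1123.

Dümbgen, L. and Mösching, A. (2023). On stochastic orders and total positivity. arXiv:2209.07868.

Dykstra, R., Kochar, S. and Robertson, T. (1995). Inference for likelihood ratio ordering in the two-sample problem. *J. Amer. Statist. Assoc.* 90, 1034–1040.

Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49, 769–792.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81, 79–109.

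Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* 29, 1653–1698.

Han, Q. and Zhang, C.-H. (2020). Limit distribution theory for block estimators in multiple isotonic regression. *Ann. Statist.* 48, 3251–3282.

Henzi, A., Ziegel, J. F. and Gneiting, T. (2021). Isotonic distributional regression. *J. R. Stat. Soc. B* 83, 963–993.

Hütter, J.-C., Mao, C., Rigollet, P. and Robeva, E. (2020a). Estimation of Monge matrices. *Bernoulli* 26, 3051–3080.

Hütter, J.-C., Mao, C., Rigollet, P. and Robeva, E. (2020b). Optimal rates for estimation of two-dimensional totally positive distributions. *Electron. J. Stat.* 14, 2600–2644.

Mösching, A. and Dümbgen, L. (2020). Monotone least squares and isotonic quantiles. *Electron. J. Stat.* 14, 24–49.

Mösching, A. and Dümbgen, L. (2024). Estimation of a likelihood ratio ordered family of distributions. *Stat. Comput.* 34. arXiv:2007.11521.

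van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Westling, T., Downes, K. J. and Small, D. S. (2023). Nonparametric maximum likelihood estimation under a likelihood ratio order. *Statist. Sinica* 33, 573–591.

Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* 9, 443–448.

Yamada, T. and Watanabe, S. (1971). On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* 11, 155–167.
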